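# THE SHORTEST PERIOD THAT CAN BE ESTIMATED NONPARAMETRICALLY FROM RANDOMLY TIMED OBSERVATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A periodic function of fixed but unknown shape, with square-integrable derivative, is observed at $n$ exactly recorded random times, with independent and identically distributed errors of finite variance. The times form a uniform sample, a uniformly jittered grid, or a renewal process whose spacings have a density and finite variance. Let $\mathcal I$ be the mutual information between phase and measurement. We construct an estimator of the period that needs no search interval and no knowledge of the shape or the error law. It obeys the $n^{3/2}$ limit theorem of Hall, Reimann and Rice for all periods between $e^{-\beta n}$ and $n^{1/2}$, for every $\beta<\mathcal I$. When $\beta>\mathcal I$ no estimator can do this, even if the shape and error law are known. Under further smoothness and moment conditions we find the exact limit of the best probability of success in the transition between these cases, and show that the same estimator attains it.

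**KEY WORDS AND PHRASES.** aliasing, frequency estimation, irregular sampling, mutual information, nonparametric regression, semiparametric estimation.

**SHORT TITLE.** The shortest estimable period

## 1. INTRODUCTION

The brightness of a variable star is usually measured at irregular times. Irregularity suppresses aliasing, and makes it possible to find periods much shorter than the typical gap between measurements (Eyer and Bartholdi, 1999; Koen, 2006). If the times have a continuous distribution there is no Nyquist frequency at all. Still, with finitely many noisy observations, a wide enough search will always find a spurious period that fits well. We ask how far the search can be extended without loss of accuracy.

Hall, Reimann and Rice (2000) proved that a fixed period of a twice differentiable function can be estimated with an asymptotically Normal error of order $n^{-3/2}$, and with a variance that is optimal for Gaussian noise. Their theorem is local: the criterion is minimised within distance $n^{b-3/2}$ of the true period, where $b<1/12$. They indicate that this can be relaxed to a small fixed neighbourhood.

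We obtain the same limit distribution, for a different estimator, with no localisation and under weaker conditions on the shape, the errors and the times. The period may be as long as $n^{1/2}$ and as short as $e^{-\beta n}$, for any $\beta$ below the mutual information $\mathcal I$ between phase and measurement. The constant $\mathcal I$ cannot be improved by any method. Under extra smoothness and moment conditions, if the shortest admissible period is $\exp(-n\mathcal I-z\kappa n^{1/2})$ for an explicit $\kappa$, then the best guaranteed probability of success tends to $1-\Phi(z)$, where $\Phi$ is the standard Normal distribution function. Our estimator attains this limit without knowing the shape or the error law.

The shape and error law are held fixed throughout, and the times are recorded exactly. We do not claim that the upper limit $n^{1/2}$ is sharp. The estimator involves exhaustive searches and is not intended as a practical algorithm.

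For irregular sampling, periodogram estimators were studied by Hall and Li (2006) and by Lévy-Leduc, Moulines and Roueff (2008). The latter authors search a fixed interval that contains only one period of the signal. Their variance exceeds that of Hall *et al.*, but their estimator can supply the localisation that Hall *et al.* require. Efficient estimation in Gaussian white noise or on regular grids is due to Golubev (1988) and Gassiat and Lévy-Leduc (2006). For white noise observed over a time $T$, Castillo (2007) allows periods between orders $T^{-1}$ and $\log T$, and Serra (2026) proves a Bernstein–von Mises theorem for a fixed frequency. For known waveforms, Eftekhari, Romberg and Wakin (2013) show that a number of random samples logarithmic in the frequency range suffices.

Entropy and mutual information are established period-finding criteria in astronomy (Cincotta *et al.*, 1995; Graham *et al.*, 2013; Huijse *et al.*, 2018). Our analysis treats the phases at a trial frequency as a random codeword in the sense of Shannon (1948). We borrow universal decoding from Goppa (1975), complexity penalties from Barron and Cover (1991), the strong converse from Wolfowitz (1957), approximation of output distributions from Han and Verdú (1993), and the Normal approximation near capacity from Strassen (1962) and Polyanskiy, Poor and Verdú (2010). Our codewords are not independent, however: all are generated by the same $n$ times, and rationally related frequencies are strongly dependent.

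## 2. MODELS AND METHODOLOGY

We observe $(X_j,Y_j)$, $1\le j\le n$, where
$$Y_j=s(X_j/\theta_n)+\epsilon_j. \tag{2.1}$$
The period $\theta_n$ may depend on $n$, and $f_n=1/\theta_n$ is the frequency. We always assume the following.

(a) The function $s$ has smallest period 1, is absolutely continuous, and satisfies $0<\|s'\|^2=\int_0^1s'(u)^2du<\infty$.

(b) The errors are independent and identically distributed, independent of the times, with mean zero and variance $0<\sigma^2<\infty$.

(c) The times follow one of three models.

- (M1) $X_j=V_1+\dots+V_j$, where the $V_j$ are positive, independent and identically distributed, with a density $p_V$, mean $\mu$ and finite variance.
- (M2) The $X_j$ are independent and Uniform on $[0,\mu n]$.
- (M3) The $X_j-j$ are independent and Uniform on $(-\frac12,\frac12)$, and $\mu=1$.

These are the models of Hall *et al.*, except that in (M1) they require all moments and an integrable characteristic function. They also require two bounded derivatives in (a) and more than two moments in (b). In (M2) we leave the times unordered, which does not affect the estimator.

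Put $\omega(h)=\sup_{|x|\le h}\int|p_V(v+x)-p_V(v)|\,dv$ under (M1), and $\omega(h)=2h$ otherwise. Then $\omega(h)\to0$ as $h\to0$. Only for the finer results about the transition do we add:

(d) The function $s$ has two bounded derivatives; the errors have a positive density $p$ such that $\log p$ has a bounded second derivative; $E|\epsilon_1|^{11}<\infty$; and $\omega(h)=O(h^\alpha)$ as $h\to0$, for some $\alpha>0$.

Let $U$ be Uniform on $[0,1)$ and put $Y=s(U)+\epsilon$, where $\epsilon$ is an independent error. Let $\mathcal I$ be the Kullback–Leibler divergence of the law of $(U,Y)$ from the product of its marginals. Since $E(Y|U)$ is not constant, $0<\mathcal I\le\infty$. When $\mathcal I<\infty$, let $r_0(u,y)$ be the density of the joint law relative to the product, extended periodically in $u$. Then
$$\mathcal I=E\log r_0(U,Y),\qquad\text{and we put}\quad \kappa^2=\operatorname{var}\{\log r_0(U,Y)\}.$$

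We now define the estimator. Write $e(x)=\exp(2\pi ix)$, $\langle x_j\rangle=n^{-1}\sum_jx_j$ and $M=n^{\log n}$, and put
$$\hat c(t)=\langle(Y_j-\bar Y)\,e(-tX_j)\rangle .$$
Call $t\ge0$ a *peak* if $|\hat c(t)|\ge1/\log n$.

To search very high frequencies we model the phase given the measurement. For an integer $m\ge1$, consider the continuous functions $w(u,y)$, of period 1 in $u$, such that:

- $w$ is bilinear on each cell of the square grid of side $m^{-2}$ in $[0,1]\times[-m,m]$;
- its values at the nodes are multiples of $m^{-3}$ in $[-m^3,m^3]$;
- $w(u,y)=w(u,\pm m)$ when $\pm y>m$.

Let $\mathcal R_m$ be the class of the corresponding conditional densities
$$r(u,y)=\exp w(u,y)\Big/\int_0^1\exp w(v,y)\,dv. \tag{2.2}$$
Counting nodes and values gives $\log\#\mathcal R_m\le3m^5\log(3m^6)$. Say that $f$ *passes at level* $m$ if $f>M$, $n^3f$ is an integer, and
$$\max_{r\in\mathcal R_m}\sum_{j=1}^n\log r(fX_j,Y_j)\ge(1+n^{-1})\log f+\lambda_m, \tag{2.3}$$
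where $\lambda_m=nm^{-6}+3m^5\log(3m^6)+6\log n$. The left side of (2.3) is bounded in $f$, so only finitely many frequencies pass at each level.

*Step 1: search.* If $[0,M^2]$ contains a peak, let $f^{(1)}$ be the smallest one. Otherwise take the least level $m\le n$ at which some frequency passes, and let $f^{(1)}$ be the smallest frequency passing at that level.

*Step 2: the fundamental frequency.* Let $\mathcal S$ be the set of $t\ge0$ that lie within $M^2$ of $af^{(1)}/b$ for some integers $1\le a\le M^2$ and $1\le b\le M$. Let $f^\dagger$ be the largest $f$ such that every peak in $\mathcal S$ is within $n^{-3/4}$ of a positive integer multiple of $f$. Let $\hat t$ be the smallest maximiser of $|\hat c|$ on $\mathcal S$, let $\hat q$ be the integer nearest to $\hat t/f^\dagger$, and put $f^{(2)}=\hat t/\hat q$.

*Step 3: a Gauss–Newton correction.* With $K=\lceil\log n\rceil$, put
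$$\hat s(u)=\sum_{|k|\le K}\langle Y_j\,e(-kf^{(2)}X_j)\rangle\,e(ku),\qquad Z_j=(X_j-\bar X)\,\hat s'(f^{(2)}X_j),$$
$$\hat f=f^{(2)}+\frac{\langle Z_j\{Y_j-\hat s(f^{(2)}X_j)\}\rangle}{\langle Z_j^2\rangle},\qquad\hat\theta=1/\hat f .$$
If some step cannot be carried out, or if $\hat f\le0$, put $\hat\theta=1$.

In Section 4 we show that if $\theta_n=O(n^{1/2})$ and $\limsup n^{-1}\log(1/\theta_n)<\mathcal I$, then
$$n^{3/2}(\hat\theta-\theta_n)/\tau_n\to N(0,1),\qquad\tau_n^2=12\,\sigma^2\theta_n^4\,\mu^{-2}\|s'\|^{-2}, \tag{2.4}$$
in distribution. For $g(x)=s(x/\theta_n)$ we have $\int_0^{\theta_n}g'^2=\|s'\|^2/\theta_n$, so $\tau_n^2$ is exactly the variance found by Hall *et al.* Every fixed period satisfies the conditions on $\theta_n$.

## 3. EXAMPLES

Let $s$ be a triangular wave with range $A$, and let the errors be Uniform on an interval of length $B\le A$. Then $Y$ has a trapezoidal density with entropy $\log A+B/(2A)$. Subtracting the entropy of the error gives
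$$\mathcal I=\log(A/B)+B/(2A).$$
When $A=B$, periods as short as $e^{-0.49n}$ can therefore be estimated with the accuracy (2.4), whereas no estimator succeeds throughout a range extending to $e^{-0.51n}$.

If instead the errors take only two values, with the same variance, then the law of $(U,Y)$ is singular with respect to the product of its marginals. Now $\mathcal I=\infty$, and every exponential range is accessible. Thus the accuracy in (2.4) depends on the errors only through their variance, but the accessible range does not.

For Gaussian errors, the maximum entropy property of the Normal law gives $\mathcal I\le\frac12\log[1+\sigma^{-2}\operatorname{var}\{s(U)\}]$. The conditions on the errors in (d) hold for Gaussian and logistic laws, and for Student's $t$ with more than 11 degrees of freedom. The condition on $\omega$ holds for (M2), for (M3), and whenever $p_V$ has bounded variation, as in Poisson sampling.

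## 4. ASYMPTOTIC PROPERTIES OF $\hat\theta$

We give the lower bounds first, then the limit theorem and its proof. Throughout, $n$ is large, and $C$ and $c$ are positive constants not depending on $n$.

### 4.1. Lower bounds

Write $P_f$ for the law of the data when the frequency is $f$.

**Theorem 1.** *Assume (a)–(c). Let $\check f$ be any sequence of estimators, which may depend on $s$, the error law and the sampling model.*

*(i) If $\mathcal I<\infty$, $\delta>0$ and $F=\exp\{n(\mathcal I+3\delta)\}$, then*
$$F^{-1}\int_F^{2F}P_f\big(|\check f-f|\le e^{\delta n}\big)\,df\to0 .$$

*(ii) If (d) also holds then $\mathcal I<\infty$ and $0<\kappa<\infty$. For real $z$ and $F=\exp(n\mathcal I+z\kappa n^{1/2})$,*
$$\limsup_{n\to\infty}\ \inf_{F/n\le f\le F}P_f\big(\tfrac12\le\check f/f\le2\big)\le1-\Phi(z).$$

Since (2.4) entails a frequency error of order $n^{-3/2}$, part (i) shows that no estimator satisfies (2.4) throughout a range with exponent greater than $\mathcal I$.

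The following lemma is used for both the lower and the upper bounds. Let $\mathcal F_j$ be the $\sigma$-field generated by the first $j$ times and errors. Call two positive frequencies $f,f'$ *linked* if
$$|kf-lf'|\le M\quad\text{for some integers }1\le k,l\le M .$$
Put $\eta_n=\{\omega(1/M)+1/M\}^{1/5}$. Then $\eta_n\to0$, and under (d) it does so faster than any power of $n$.

**Lemma 1.** *(i) For $t>0$, the conditional density $\psi$ of $tX_j$ modulo 1, given $\mathcal F_{j-1}$, satisfies $\int_0^1|\psi-1|\le\omega(1/t)$.*

*(ii) Let $R(u,v)\ge0$ have period 1 in each variable, with $\int_0^1R(u,v)\,du=1$ for all $v$. Suppose that, for some $\Lambda\ge1$,*
$$|R(u,v)-R(u',v')|\le\Lambda(|u-u'|+|v-v'|)^{1/2}.$$
*If $f>M$ and $f$ is not linked to $f'>0$, then $E\{R(fX_j,f'X_j)\mid\mathcal F_{j-1}\}\le1+C\Lambda\eta_n$, where $C$ is absolute.*

*Proof.* In each model the conditional density of $X_j$ has $L^1$ modulus of continuity at most $\omega$. Scaling and folding give $\int_0^1|\psi(u+h)-\psi(u)|\,du\le\omega(1/t)$ for $0\le h\le1$. Averaging over $h$ proves (i). In particular,
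$$|E\{e(tX_j)\mid\mathcal F_{j-1}\}|\le\omega(1/M)\le\eta_n^5\qquad\text{for }|t|>M.$$

For (ii), let $R_N$ be the bivariate Fejér mean of $R$ of degree $N=\lfloor\eta_n^{-2}\rfloor\le M$. The integral of $|u|^{1/2}$ against the Fejér kernel on $[-\frac12,\frac12]$ is $O(N^{-1/2})$, so $\sup|R-R_N|\le C\Lambda\eta_n$.

The coefficient of $e(ku-lv)$ in $R_N$ has modulus at most 1. When $k=0$, it is 1 for $l=0$ and zero otherwise. When $1\le k\le N$ and $|l|\le N$ we have $|kf-lf'|>M$: for $l\le0$ because $f>M$, and for $l\ge1$ because the frequencies are not linked. Negative $k$ are symmetric. Hence the conditional mean of $R_N(fX_j,f'X_j)$ is at most $1+(2N+1)^2\eta_n^5\le1+9\eta_n$. ∎

Part (i) has two consequences under $P_f$, both uniform in $f>M$.

(A) For bounded measurable $\ell(u,y)$, of period 1 in $u$, we have $\langle\ell(fX_j,Y_j)\rangle\to E\ell(U,Y)$ in probability. Indeed, the conditional means converge uniformly, and Chebyshev's inequality applies to the remaining martingale.

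(B) Under (d), the joint law of the pairs $(fX_j\bmod1,\,Y_j)$ is within total variation distance $n\omega(1/M)\to0$ of that of $n$ independent copies of $(U,Y)$.

We also use an elementary bound.

(C) A probability density on the circle of length 1, whose logarithm has Lipschitz constant $\Lambda\ge1$, is at most $3\Lambda$. This is because it exceeds one third of its maximum on an arc of length $1/\Lambda$.

*Proof of Theorem 1.* Let $Q$ be the law under which the times are as before but the $Y_j$ are independent copies of $Y$, independent of the times. For almost every $u$, the law of $s(u)+\epsilon$ has density $r_0(u,\cdot)$ relative to that of $Y$. Each phase has a density, so
$$dP_f/dQ=L_f=\prod_jr_0(fX_j,Y_j).$$

(i) Let $f$ be Uniform on $[F,2F]$, independent of the times and errors. Given $0<\gamma<\delta/2$, write $\log r_0=\ell_1+\ell_2$ with $\ell_1$ bounded and $E|\ell_2(U,Y)|\le\gamma$. By (A), $\langle\ell_1(fX_j,Y_j)\rangle\le\mathcal I+\delta/2$ with probability tending to one.

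Also, $\min_jFX_j\ge1$ with probability tending to one. Given such times, each $fX_j\bmod1$ has density at most 2, so $\langle|\ell_2(fX_j,Y_j)|\rangle$ has conditional mean at most $2\gamma$. Hence
$$\limsup P\{\log L_f>n(\mathcal I+\delta)\}\le4\gamma/\delta .$$
As $\gamma$ is arbitrary, this probability tends to zero. The average in (i) is therefore at most
$$o(1)+e^{n(\mathcal I+\delta)}F^{-1}E_Q\int_F^{2F}1\big(|\check f-f|\le e^{\delta n}\big)\,df\le o(1)+2e^{-\delta n}.$$

(ii) Now $r_0(u,y)=p\{y-s(u)\}/\int_0^1p\{y-s(v)\}\,dv$, so $|\partial_u\log r_0|\le C(1+|y|)$. Since $r_0(\cdot,y)$ takes the value 1, and by (C),
$$|\log r_0|+r_0\le C(1+|y|),\qquad|\partial_ur_0|\le C(1+|y|)^2. \tag{4.1}$$
Thus $\mathcal I$ and $\kappa$ are finite. If $\kappa$ were zero, positivity of $p$ would give $r_0=e^{\mathcal I}>1$ almost everywhere, which is impossible.

Put $\lambda=\log F-n^{1/4}$. By (B) and the central limit theorem,
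$$P_f(\log L_f>\lambda)\to1-\Phi(z)\quad\text{uniformly in }f\ge F/n. \tag{4.2}$$
For $B\ge F/n$ let $\bar L_B=B^{-1}\int_B^{2B}L_f\,1(\log L_f\le\lambda)\,df$, and write $E_Q\bar L_B^2$ as an average over pairs $(f,f')$.

The frequencies linked to a given $f'$ have Lebesgue measure at most $2M^3$. So linked pairs contribute at most $2M^3e^\lambda/B\le2nM^3\exp(-n^{1/4})\to0$.

For the other pairs put $R(u,v)=E\{r_0(u,Y)r_0(v,Y)\}$. This function is Lipschitz by (4.1), and $\int_0^1R(u,v)\,du=1$. Lemma 1(ii) and successive conditioning give
$$E_Q(L_fL_{f'})=E\prod_jR(fX_j,f'X_j)\le(1+C\eta_n)^n\to1 .$$
Hence $E_Q\bar L_B^2\le2$ for all $B\ge F/n$.

Let $B$ range over the values $16^kF/n$, for $0\le k<N=\lfloor\log_{16}n\rfloor$. Then $2B\le F$, and the events $A_B=\{B/2\le\check f\le4B\}$ are disjoint. One of them has $Q(A_B)\le1/N$. For that $B$, (4.2) and the Cauchy–Schwarz inequality give
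$$B^{-1}\int_B^{2B}P_f(A_B)\,df\le1-\Phi(z)+o(1)+(2/N)^{1/2}.$$
For $f\in[B,2B]$, the event $A_B$ contains $\{\frac12\le\check f/f\le2\}$, and (ii) follows. ∎

### 4.2. The limit theorem

**Theorem 2.** *Assume (a)–(c) and $\theta_n=O(n^{1/2})$.*

*(i) If $\limsup n^{-1}\log(1/\theta_n)<\mathcal I$, then (2.4) holds.*

*(ii) Assume (d) as well. If $\log(1/\theta_n)\le n\mathcal I+z\kappa n^{1/2}+o(n^{1/2})$, then for every sequence $x_n\to\infty$,*
$$\liminf_{n\to\infty}P\big(|\hat\theta-\theta_n|\le x_nn^{-3/2}\tau_n\big)\ge1-\Phi(z).$$
*If $n^{-1/2}\{n\mathcal I-\log(1/\theta_n)\}\to\infty$, then (2.4) holds.*

The sequence $\theta_n$ is arbitrary, so these conclusions are uniform over the corresponding ranges of periods. Under (a)–(d), take $\Theta_n=[\exp(-n\mathcal I-z\kappa n^{1/2}),\,n^{1/2}]$. The two theorems then give
$$\sup_{\check\theta}\ \inf_{\theta\in\Theta_n}P_{1/\theta}\big(\tfrac12\le\check\theta/\theta\le2\big)\to1-\Phi(z).$$
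The limit is unchanged if success means the much greater accuracy in Theorem 2(ii), with $x_n=\log n$ say. In both cases $\hat\theta$ attains it.

### 4.3. Proof of Theorem 2

We show that Steps 2 and 3 succeed from any starting value linked to $f_n$, and then that Step 1 supplies such a value.

By assumption $f_n\ge cn^{-1/2}$. Put $T=\mu n$, $U_j=f_nX_j$ and $v_j=X_j/T-\frac12$, and note that $E\max_jv_j^2\le C$. Let $(\nu_0,\nu_1,\nu_2)=(1,0,\frac1{12})$, and put
$$W(t)=\int_0^1e(tTx)\,dx,\qquad\text{so that}\quad|W(t)|=\left|\frac{\sin\pi Tt}{\pi Tt}\right| .$$
Let $c_k$ be the Fourier coefficients of $s$. By (a) and the Cauchy–Schwarz inequality,
$$|kc_k|\le C,\qquad\sum_{|k|\le N}|kc_k|=O(N^{1/2}),\qquad\sum_{|k|>N}|c_k|=o(N^{-1/2}). \tag{4.3}$$
Put $a_0=0$ and $a_k=|c_k|$ for $k\ge1$. Let $k(t)$ be the integer nearest to $t/f_n$.

**Lemma 2.** *(i) For $d=0,1,2$, uniformly in integers $k$,*
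$$E\big|\langle v_j^de(kU_j)\rangle-\nu_d1(k=0)\big|+E\big|\langle v_j^de(kU_j)\epsilon_j\rangle\big|\le Cn^{-1/2}.$$

*(ii) If a nonrandom set $\mathcal A\subset[0,\infty)$ can be covered by $M^9$ unit intervals, then uniformly in $t\in\mathcal A$,*
$$|\hat c(t)|=a_{k(t)}\,|W\{k(t)f_n-t\}|+O_p(n^{-1/8}).$$

*Proof.* (i) The second term is bounded by computing its conditional variance given the times.

For the first term, under (M2) and (M3) the summands are independent and bounded, so their average has variance $O(n^{-1})$. The average of the densities of the $X_j$ is uniform on $[0,T]$ or on $[\frac12,n+\frac12]$. The mean is therefore
$$\int_0^1(x-\tfrac12)^de(kf_nTx)\,dx+O(n^{-1}).$$
The integral is $\nu_d$ for $k=0$, and is $O\{(Tf_n)^{-1}\}=O(n^{-1/2})$ otherwise.

Under (M1), $E(X_j-\mu j)^2\le Cn$, so replacing $v_j$ by $j/n-\frac12$ costs $O(n^{-1/2})$ in mean. This settles $k=0$. Let $\phi(t)=Ee(tV_1)$. Because $V_1$ has a density, positive mean and finite variance,
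$$|1-\phi(t)|\ge c\min(|t|,1),\qquad1-|\phi(t)|^2\le C\min(t^2,1).$$
With $X_0=0$ and $t\ne0$, the variables
$$D_j=\{e(tX_j)-\phi(t)e(tX_{j-1})\}/\{1-\phi(t)\}$$
are thus martingale differences with conditional variances at most $C$, and
$$e(tX_j)=D_j+\frac{\phi(t)}{1-\phi(t)}\{e(tX_{j-1})-e(tX_j)\}. \tag{4.4}$$
Take $t=kf_n$, multiply by $(j/n-\frac12)^d$ and average. The martingale contributes $O(n^{-1/2})$ in mean. By summation by parts the remainder is $O[\{n\min(f_n,1)\}^{-1}]=O(n^{-1/2})$.

(ii) Put $W_n(t)=\langle e(tX_j)\rangle$ and $H_n(t)=\langle\epsilon_je(tX_j)\rangle$. We claim that $W_n-W$ and $H_n$ are uniformly $O_p(n^{-1/8})$ on any nonrandom union of at most $M^{10}$ unit intervals. These functions have Lipschitz constants $O_p(n)$. So it suffices to consider a grid of mesh $n^{-2}$, which has $\exp\{O(\log^2n)\}$ points.

Freedman's (1975) inequality states that a sum of real martingale differences, each bounded by $b$ and with total conditional variance at most $\Sigma$, exceeds $x$ in modulus with probability at most $2\exp[-x^2/\{2(\Sigma+bx)\}]$. Hence complex martingale differences $D_j$, bounded by $Cn^{3/4}$ and with bounded conditional variances, satisfy
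$$P\big(|\langle D_j\rangle|>n^{-1/8}\big)\le4\exp(-cn^{1/8}). \tag{4.5}$$
The sum of this bound over the grid tends to zero. We apply it as follows.

- Under (M2) and (M3), $EW_n=W+O(n^{-1})$, and (4.5) applies to $W_n-EW_n$.
- Under (M1) with $|t|>n^{-3/4}$, we have $W(t)=O(n^{-1/4})$. Also (4.4) gives $W_n(t)=\langle D_j\rangle+O(n^{-1/4})$ with $|D_j|\le Cn^{3/4}$, so (4.5) applies.
- Under (M1) with $|t|\le n^{-3/4}$, we have directly $|W_n(t)-W(t)|\le C|t|\{1+\langle|X_j-\mu j|\rangle\}=O_p(n^{-1/4})$.
- For $H_n$, apply (4.5), given the times, with $\epsilon_j$ replaced by the centred version of $\epsilon_j1(|\epsilon_j|\le n^{1/4})$. The rest of $\epsilon_j$ has mean modulus at most $2\sigma^2n^{-1/4}$, and so contributes $O_p(n^{-1/4})$ uniformly.

This proves the claim. Now
$$\hat c(t)=(c_0-\bar Y)W_n(-t)+\sum_{k\ne0}c_kW_n(kf_n-t)+H_n(-t),$$
and $\bar Y-c_0=O_p(n^{-1/2})$ by (i). Use the claim for $|k|\le n$ and (4.3) for $|k|>n$ to obtain, uniformly on $\mathcal A$,
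$$\hat c(t)=\sum_{k\ne0}c_kW(kf_n-t)+O_p(n^{-1/8}).$$
For $k\ne k(t)$ we have $|W(kf_n-t)|\le(Tf_n)^{-1}=O(n^{-1/2})$, and (ii) follows. ∎

Part (i) and absolute convergence of the Fourier series give, uniformly in $k$,
$$E\big|\langle v_j^dY_je(-kU_j)\rangle-\nu_dc_k\big|\le Cn^{-1/2}. \tag{4.6}$$
Part (ii), with $a_k\le C/k$ and $|W(t)|\le(T|t|)^{-1}$, shows that each of the following holds with probability tending to one.

(P1) Every peak $t\in\mathcal A$ satisfies $1\le k(t)\le\log^2n$ and $|t-k(t)f_n|\le n^{-3/4}$.

(P2) For any fixed $q\ge1$ with $c_q\ne0$, the point $qf_n$ is a peak.

**Lemma 3.** *Replace $f^{(1)}$ by any positive random variable that is always linked to $f_n$; it may depend on the data. Then the output of Steps 2 and 3 satisfies (2.4).*

*Proof.* We have $|kf^{(1)}-lf_n|\le M$ for some $1\le k,l\le M$. Taking $a=qk$ and $b=l$ shows that, for each fixed $q\ge1$, the set $\mathcal S$ contains every $t\ge0$ within distance 1 of $qf_n$.

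On the other hand, every point of $\mathcal S$ is within $2M^3$ of $a'f_n/b'$ for some integers $1\le a'\le M^3$ and $1\le b'\le M^2$. Thus $\mathcal S$ lies in a nonrandom set to which Lemma 2(ii) applies. We work below on events whose probabilities tend to one.

*Identifying the fundamental.* By (P1), $f_n$ has the property that defines $f^\dagger$, so $f^\dagger\ge f_n$. Since the smallest period of $s$ is 1, the indices $q\ge1$ with $c_q\ne0$ have greatest common divisor 1. Hence $\sum b_qq=1$ for a fixed finite set of such indices and fixed integers $b_q$.

By (P2), each of these $qf_n$ is within $n^{-3/4}$ of a multiple of $f^\dagger$. So $|f_n-bf^\dagger|\le Cn^{-3/4}$ for some integer $b$. As $f^\dagger\ge f_n\ge cn^{-1/2}$, we must have $b=1$. Therefore $f^\dagger/f_n\to1$ in probability.

*The rate of $f^{(2)}$.* Lemma 2(ii) gives
$$a_{k(\hat t)}|W\{k(\hat t)f_n-\hat t\}|\ge\max_ka_k-o_p(1).$$
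Since $a_k\to0$, the index $k(\hat t)$ belongs to the finite set of maximisers of $a_k$, and $\hat h=T\{\hat t-k(\hat t)f_n\}=o_p(1)$. In particular $\hat q=k(\hat t)$, and $\hat t$ is interior to $\mathcal S$.

We now use the classical periodogram argument (Walker, 1971). For each maximiser $q$ put
$$A(h)=\langle(Y_j-\bar Y)e(-qU_j-hv_j)\rangle,\qquad G(h)=|A(h)|^2=|\hat c(qf_n+h/T)|^2 .$$
By Lemma 2(i) and (4.6), $A^{(d)}(0)=(-2\pi i)^d\nu_dc_q+O_p(n^{-1/2})$ for $d\le2$. Also, $A$ and its first three derivatives are uniformly $O_p(1)$. Hence
$$G'(0)=O_p(n^{-1/2}),\qquad G''(0)=-\tfrac23\pi^2|c_q|^2+o_p(1),\qquad\sup|G'''|=O_p(1).$$
On $\{\hat q=q\}$ we have $G'(\hat h)=0$, so Taylor's formula gives $\hat h=O_p(n^{-1/2})$. Consequently
$$\delta=T(f^{(2)}-f_n)=O_p(n^{-1/2}).$$

*The correction.* Write $\rho$ for any quantity that is $O_p(n^{-1/2}K^C)$ for some $C$, uniformly in $j$. Write $\rho^2$ for any that is likewise $O_p(n^{-1}K^C)$, and hence $o_p(n^{-1/2})$. Let $s_K$ be the Fourier sum of $s$ of degree $K$, and put $\xi_j=Y_j-s_K(U_j)$.

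Since $f^{(2)}X_j=U_j+\delta v_j+\delta/2$, the polynomial $\tilde s(u)=\hat s(u+\delta/2)$ has coefficients $\langle Y_je(-kU_j-k\delta v_j)\rangle$, and $\hat s(f^{(2)}X_j)=\tilde s(U_j+\delta v_j)$. By (4.6), the moduli of the coefficients of $\Delta=\tilde s-s_K$ sum to $\rho$. Also $\bar v=\langle v_j\rangle=\rho$. Taylor expansion of these polynomials of degree $K$ gives
$$Y_j-\hat s(f^{(2)}X_j)=\xi_j-\Delta(U_j)-\delta v_js_K'(U_j)+\rho^2,$$
$$Z_j/T=v_js_K'(U_j)+\zeta_j+\rho^2,$$
where
$$\zeta_j=v_j\Delta'(U_j)-\bar v\,s_K'(U_j)+\delta v_j^2s_K''(U_j)=\rho .$$

Put $J=\langle v_j^2s_K'(U_j)^2\rangle$. By Lemma 2(i), $J=\|s_K'\|^2/12+\rho$, which tends to $\|s'\|^2/12$. Multiplying out, we find $\langle Z_j^2\rangle/T^2=J+\rho$ and
$$T^{-1}\langle Z_j\{Y_j-\hat s(f^{(2)}X_j)\}\rangle=\langle v_js_K'(U_j)\epsilon_j\rangle-\delta J+B_1-B_2+B_3+\rho^2,$$
where
$$B_1=\langle v_j\{s_K'(s-s_K)\}(U_j)\rangle,\qquad B_2=\langle v_j(s_K'\Delta)(U_j)\rangle,\qquad B_3=\langle\zeta_j\xi_j\rangle .$$

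Since $\nu_1=0$, Lemma 2(i) and (4.3) yield
$$E|B_1|\le Cn^{-1/2}\sum_{|k|\le K}|kc_k|\sum_{|l|>K}|c_l|=o(n^{-1/2}).$$
Next, $s_K'\Delta$ has degree at most $2K$ and coefficients $\rho$, while $\sum_{|k|\le2K}|\langle v_je(kU_j)\rangle|=\rho$. So $B_2=\rho^2$.

Finally, $\zeta_j$ is a combination of the terms $v_j^de(kU_j)$, for $d\le2$ and $|k|\le K$, with coefficients $\rho$ that do not depend on $j$. As $s-s_K$ has no harmonics of order at most $K$, Lemma 2(i) gives $E|\langle v_j^de(kU_j)\xi_j\rangle|\le Cn^{-1/2}$ for each such term. So $B_3=\rho^2$.

The term $-\delta J$ cancels the error of $f^{(2)}$, leaving
$$T(\hat f-f_n)=J^{-1}\langle v_js_K'(U_j)\epsilon_j\rangle+o_p(n^{-1/2}).$$
The squares of the weights $v_js_K'(U_j)$ sum to $nJ$, and by (4.3) the largest square is $O_p(K)$. Lindeberg's theorem, applied given the times, shows that
$$\mu n^{3/2}(\hat f-f_n)\to N(0,\,12\sigma^2/\|s'\|^2).$$
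Since $\hat f/f_n\to1$ and $\hat\theta-\theta_n=-\theta_n^2(\hat f-f_n)f_n/\hat f$, we obtain (2.4). ∎

*Completion of the proof.* Let $\mathcal G_n$ be the event that Step 1 returns a frequency linked to $f_n$. Apply Lemma 3 to the variable equal to $f^{(1)}$ on $\mathcal G_n$ and to $f_n$ elsewhere. The resulting estimator agrees with $\hat\theta$ on $\mathcal G_n$. It therefore suffices to prove that $P(\mathcal G_n)\to1$ in case (i), and that $\liminf P(\mathcal G_n)\ge1-\Phi(z)$ in case (ii). The last assertion of the theorem then follows on letting $z\to-\infty$.

By (P1), with probability tending to one every peak in $[0,M^2]$ is linked to $f_n$. If $f_n\le2M$, then by (P2) such a peak exists. Passing to subsequences, we may therefore assume that $f_n>2M$, and it remains to study the tests (2.3).

*Unlinked frequencies do not pass.* For $r\in\mathcal R_m$, the function $\log r$ has Lipschitz constant at most $4m^5$ in each variable. By (C), that of $r$ is at most $Cm^{10}$. By (a), $s$ is Hölder continuous of order $\frac12$. Hence
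$$R(u,v)=E\,r\{u,s(v)+\epsilon\}$$
satisfies the conditions of Lemma 1(ii) with $\Lambda=Cm^{10}$. For $f>M$ not linked to $f_n$, it follows that
$$E\{r(fX_j,Y_j)\mid\mathcal F_{j-1}\}=E\{R(fX_j,f_nX_j)\mid\mathcal F_{j-1}\}\le1+C_1m^{10}\eta_n,$$
where $C_1$ depends only on $s$.

Call a level $m\le n$ *safe* if $C_1m^{16}\eta_n\le1$. For large $n$ any fixed level is safe, and under (d) all levels $m\le n$ are safe. At a safe level, $E\prod_jr(fX_j,Y_j)\le\exp(nm^{-6})$. Markov's inequality, summed over $\mathcal R_m$, shows that $f$ passes with probability at most $n^{-6}f^{-1-1/n}$. So the probability that some unlinked frequency passes at some safe level is at most
$$n\cdot n^{-6}\cdot n^3\int_1^\infty f^{-1-1/n}\,df=n^{-1}.$$

Every level below a safe level is safe, and Step 1 uses the least level at which anything passes. It is therefore enough to find one safe level at which $f_n^\circ$, the multiple of $n^{-3}$ nearest to $f_n$, passes with the required probability. Replacing $f_n^\circ$ by $f_n$ changes the sum in (2.3) by at most $4m^5n^{-3}\sum_jX_j=O_p(m^5/n)$, which is negligible at the levels used below.

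*Case (i).* Choose $\beta$ with $\limsup n^{-1}\log f_n<\beta<\mathcal I$. The Donsker–Varadhan formula (Dupuis and Ellis, 1997, Lemma 1.4.3) states that, on a Polish space, the divergence of $P$ from $P'$ is the supremum of $\int w\,dP-\log\int\exp(w)\,dP'$ over bounded continuous $w$. Thus there is a bounded continuous $w$, periodic in $u$, with
$$Ew(U,Y)-\log E\int_0^1\exp w(v,Y)\,dv>\beta .$$
By Jensen's inequality, the function $r$ given by (2.2) satisfies $E\log r(U,Y)>\beta$.

Rounding $w$ at the nodes of the $m$th grid and interpolating gives uniformly bounded functions that converge pointwise to $w$. By dominated convergence, there are a fixed $m$ and $r\in\mathcal R_m$ with $E\log r(U,Y)>\beta+m^{-6}$. Since $\lambda_m/n\to m^{-6}$, property (A) shows that $f_n^\circ$ passes at level $m$ with probability tending to one.

*Case (ii).* Take $m=\lceil n^{1/11}\rceil$, so that $\lambda_m=O(n^{5/11}\log n)=o(n^{1/2})$. By (B) we may treat the pairs $(U_j\bmod1,\,Y_j)$ as independent copies of $(U,Y)$. Since $E|\epsilon|^{11}<\infty$, all $|Y_j|$ are at most $m$ with probability tending to one.

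Put $w_0(u,y)=\log p\{y-s(u)\}$. For $|y|\le m$, condition (d) gives
$$|w_0|\le Cm^2,\qquad|\partial_u^2w_0|+|\partial_y^2w_0|\le Cm .$$
Let $w$ be the rounded bilinear interpolant of $w_0$, and let $r\in\mathcal R_m$ correspond to it. The mesh is $m^{-2}$, so $\chi=w-w_0$ satisfies $|\chi|\le\gamma=Cm^{-3}$ for $|y|\le m$. In that region
$$\log\frac{r(u,y)}{r_0(u,y)}=\chi(u,y)-\log\int_0^1\exp\{\chi(v,y)\}\,r_0(v,y)\,dv .$$
This is at most $2\gamma$ in modulus. Hoeffding's lemma states that $\log E\exp\chi\le E\chi+\gamma^2/2$ when $|\chi|\le\gamma$. Since $r_0(\cdot,y)$ is the conditional density of $U$ given $Y=y$, the displayed quantity has conditional mean at least $-\gamma^2/2$.

Applying Chebyshev's inequality to the sum over those $j$ with $|Y_j|\le m$, we obtain
$$\sum_j\log r(U_j,Y_j)\ge\sum_j\log r_0(U_j,Y_j)-O_p(n\gamma^2+n^{1/2}\gamma).$$
The remainder is $O_p(n^{5/11})$. The sum on the right is asymptotically Normal with mean $n\mathcal I$ and variance $n\kappa^2$. At $f_n^\circ$, the right side of (2.3) is at most $n\mathcal I+z\kappa n^{1/2}+o(n^{1/2})$. Hence $f_n^\circ$ passes at level $m$ with probability at least $1-\Phi(z)-o(1)$. ∎

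## REFERENCES

BARRON, A.R. AND COVER, T.M. (1991). Minimum complexity density estimation. *IEEE Trans. Inform. Theory* **37**, 1034–1054.

CASTILLO, I. (2007). Semi-parametric second-order efficient estimation of the period of a signal. *Bernoulli* **13**, 910–932.

CINCOTTA, P.M., MÉNDEZ, M. AND NÚÑEZ, J.A. (1995). Astronomical time series analysis. I. A search for periodicity using information entropy. *Astrophys. J.* **449**, 231.

DUPUIS, P. AND ELLIS, R.S. (1997). *A Weak Convergence Approach to the Theory of Large Deviations*. Wiley, New York.

EFTEKHARI, A., ROMBERG, J. AND WAKIN, M.B. (2013). Matched filtering from limited frequency samples. *IEEE Trans. Inform. Theory* **59**, 3475–3496.

EYER, L. AND BARTHOLDI, P. (1999). Variable stars: which Nyquist frequency? *Astron. Astrophys. Suppl. Ser.* **135**, 1–3.

FREEDMAN, D.A. (1975). On tail probabilities for martingales. *Ann. Probab.* **3**, 100–118.

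GASSIAT, E. AND LÉVY-LEDUC, C. (2006). Efficient semiparametric estimation of the periods in a superposition of periodic functions with unknown shape. *J. Time Ser. Anal.* **27**, 877–910.

GOLUBEV, G.K. (1988). Estimating the period of a signal of unknown shape corrupted by white noise. *Problems Inform. Transmission* **24**, 288–299.

GOPPA, V.D. (1975). Nonprobabilistic mutual information without memory. *Problems Control Inform. Theory* **4**, 97–102.

GRAHAM, M.J., DRAKE, A.J., DJORGOVSKI, S.G., MAHABAL, A.A. AND DONALEK, C. (2013). Using conditional entropy to identify periodicity. *Mon. Not. R. Astron. Soc.* **434**, 2629–2635.

HALL, P. AND LI, M. (2006). Using the periodogram to estimate period in nonparametric regression. *Biometrika* **93**, 411–424.

HALL, P., REIMANN, J. AND RICE, J. (2000). Nonparametric estimation of a periodic function. *Biometrika* **87**, 545–557.

HAN, T.S. AND VERDÚ, S. (1993). Approximation theory of output statistics. *IEEE Trans. Inform. Theory* **39**, 752–772.

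HUIJSE, P., ESTÉVEZ, P.A., FÖRSTER, F., DANIEL, S.F., CONNOLLY, A.J., PROTOPAPAS, P., CARRASCO, R. AND PRÍNCIPE, J.C. (2018). Robust period estimation using mutual information for multiband light curves in the synoptic survey era. *Astrophys. J. Suppl. Ser.* **236**, 12.

KOEN, C. (2006). The Nyquist frequency for irregularly spaced time-series: a calculation formula. *Mon. Not. R. Astron. Soc.* **371**, 1390–1394.

LÉVY-LEDUC, C., MOULINES, E. AND ROUEFF, F. (2008). Frequency estimation based on the cumulated Lomb–Scargle periodogram. *J. Time Ser. Anal.* **29**, 1104–1131.

POLYANSKIY, Y., POOR, H.V. AND VERDÚ, S. (2010). Channel coding rate in the finite blocklength regime. *IEEE Trans. Inform. Theory* **56**, 2307–2359.

SERRA, P. (2026). A semi-parametric Bernstein–von Mises theorem at rate $n^{-3/2}$ for frequency estimation. arXiv:2611.00821.

SHANNON, C.E. (1948). A mathematical theory of communication. *Bell System Tech. J.* **27**, 379–423, 623–656.

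STRASSEN, V. (1962). Asymptotische Abschätzungen in Shannons Informationstheorie. *Trans. Third Prague Conf. Information Theory*, 689–723.

WALKER, A.M. (1971). On the estimation of a harmonic component in a time series with stationary independent residuals. *Biometrika* **58**, 21–36.

WOLFOWITZ, J. (1957). The coding of messages subject to chance errors. *Illinois J. Math.* **1**, 591–606.
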